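\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{booktabs,tabularx,array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\setlist[enumerate]{leftmargin=*,itemsep=0.45em}
\allowdisplaybreaks[1]
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\lag}{\operatorname{lag}}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\Kd}{K^{\mathrm{det}}_T}
\newcommand{\Kr}{K^{\mathrm{rand}}_T}

\title{The Price of Unknown Curvature and Scale\\in Gradient-Only Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
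\maketitle

\begin{abstract}
When the strong-convexity parameter $\mu$ is known, the regret of online
gradient descent is governed by the running mean square of the gradient norms.
Existing gradient-only bounds for unknown $\mu$ depend on the largest norm
instead. We determine how much of this gap can be closed on a compact Euclidean
domain when neither $\mu$ nor the gradient scale is known.
Let $\bar G_p$ be the largest $p$-th power mean of the losses' Lipschitz
constants over a prefix of the $T$ rounds, with $p\ge2$.
A deterministic learner can guarantee regret $O(\bar G_p^2\log T/\mu)$ if
$p>3+\sqrt5$, and must lose a polynomial factor if $p<3+\sqrt5$.
For randomized learners facing a fixed loss sequence in unrestricted dimension,
the threshold is $p=4$. At $p=2$, the optimal factors are
$\widetilde\Theta(T^{1/2})$ and $\widetilde\Theta(T^{1/3})$, respectively.
These are special cases of two formulas that give the optimal factor, up to
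logarithms, for every symmetric mean between the root mean square and the
maximum that satisfies a consistency condition across horizons.
For power means, the algorithm stores $O(d)$ numbers and projects once per
round. We also show that any deterministic learner with an anytime AdaGrad-type
convex guarantee suffers regret $\Omega(T^{1/p})$ on some $1$-strongly convex
sequence with $\bar G_p=O(1)$.
\end{abstract}

\noindent\textbf{Declaration of generative AI use.}
An AI language model produced the results, proofs, and text of this manuscript.

\section{Introduction}\label{sec:intro}
On $\mu$-strongly convex losses, online gradient descent with step size
$1/(\mu t)$ has regret at most
\begin{equation}\label{eq:tuned}
\frac1{2\mu}\sum_{t=1}^T\frac{\|g_t\|^2}{t}
\le\frac{\log(eT)}{2\mu}\,\max_{t\le T}\frac1t\sum_{s\le t}\|g_s\|^2,
\end{equation}
where $g_t$ is the observed gradient \citep{HAK07}. The method needs $\mu$ but
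no bound on the gradients. A gradient of size $\sqrt T$ near the end of the run
adds only $O(1/\mu)$ to the bound.

Universal algorithms dispense with $\mu$. The recent methods of
Asgari~\citep{Asgari26} and Yang et al.~\citep{Yang26} also dispense with a
gradient bound, a horizon, and a grid of learning rates. Their guarantees,
however, involve $\max_t\|g_t\|$, so one late gradient of size $\sqrt T$ removes
the whole advantage of strong convexity. Asgari isolates part of this cost in a
term that charges jumps of the running maximum. This raises the question of
whether such charges are necessary. Can a learner that knows neither the
curvature nor the scale match \eqref{eq:tuned}? If it cannot, which averages of
the gradient norms can replace the maximum?

We answer both questions. Given a way of averaging the losses' Lipschitz
constants, let $\bar G$ be the largest such average over a prefix of the rounds.
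The \emph{price} of this average is the least $K$ for which a gradient-only
learner on a compact domain guarantees regret $K\bar G^2/\mu$, simultaneously
for all $\mu$ and all scales. Our contributions are the following.
\begin{enumerate}
\item \textbf{The price of every admissible mean.}
Theorem~\ref{thm:main} determines the price, up to logarithms, for every
symmetric mean satisfying conditions (M1)--(M3) of Section~\ref{sec:problem}.
There is one formula for deterministic learners and another for randomized
learners facing a fixed sequence. The deterministic lower bound holds on an
interval. The randomized one uses dimension polynomial in $T$.
\item \textbf{The tuned bound is unattainable.}
Relative to \eqref{eq:tuned}, the best possible factor is
$\widetilde\Theta(T^{1/2})$ for deterministic learners and
$\widetilde\Theta(T^{1/3})$ for randomized learners. It drops to a
polylogarithm if either $\mu$ or the value of $\bar G$ is supplied.
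\item \textbf{Moment thresholds.}
For $p>3+\sqrt5\approx5.236$, a deterministic algorithm attains the optimal
order $\bar G^2\log T/\mu$ with the $p$-th power mean in place of the maximum.
The bound has no additive term involving the diameter. Below this threshold the
price is polynomial. Randomization moves the threshold to $p=4$.
\item \textbf{A separation from existing methods.}
A deterministic, anytime convex guarantee of order
$D(\sum_t\|g_t\|^2)^{1/2}$ forces regret $\Omega(T^{1/p})$ on some strongly
convex sequence with bounded $p$-th power means. This applies to the
horizon-free algorithms of \citep{Asgari26,Yang26}, so no sharper analysis of
them can give our bounds.
\end{enumerate}

The deterministic results come from one tradeoff, which concerns how quickly
the learner leaves a point where it has stayed for $n$ rounds. If it leaves at
once, a single large gradient can arrive before curvature at the new location
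has had any effect on the regret. Relative to the $p$-th power mean, that
gradient can have size $n^{1/p}$, and covering it requires the departure to take
about $\tau=n^{2/p}$ rounds. During such a delay, a persistent drift can
accumulate to $\tau^{1-1/p}n^{1/p}$. Logarithmic regret tolerates a drift of
roughly $\sqrt n$. The two requirements are compatible when $p^2\ge6p-4$.

Our results concern strong convexity and adversarial sequences. We give no
exp-concave guarantee, and the lower bounds do not cover independent stochastic
noise. After reviewing earlier work, we define the model in
Section~\ref{sec:problem} and the algorithm in Section~\ref{sec:algorithm}.
The guarantees appear in Section~\ref{sec:guarantees}, the upper-bound proof in
Section~\ref{sec:proof}, and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:discussion} lists what remains open.

\section{Related work}\label{sec:related}
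The nearest guarantees are collected in Table~\ref{tab:comparison}.

\begin{table}[!htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Regret on $\mu$-strongly convex losses, up to constants that may
depend on $p$. Here $D$ is the diameter and $\bar\gamma_p$ is the largest $p$-th
power mean of the observed gradient norms over a prefix, so that
$\bar\gamma_\infty=\max_t\|g_t\|$. No row requires a gradient bound.}
\label{tab:comparison}
\vspace{0.4em}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.25\textwidth}
>{\raggedright\arraybackslash}p{0.39\textwidth}>{\raggedright\arraybackslash}X@{}}
\toprule
Method & Regret & Information used\\
\midrule
Gradient descent \citep{HAK07} & $\bar\gamma_2^2\log T/\mu$ & One gradient; known $\mu$\\
Follow the leader \citep{McMahan17} & $\bar\gamma_2^2\log T/\mu$ & All past loss functions\\
Quadratic leader \citep{Asgari26} & $\bar\gamma_\infty^2\log T/\mu+D\bar\gamma_\infty+\mu D^2$ & One gradient\\
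Lifted learner \citep{Yang26} & $(\bar\gamma_\infty^2/\mu+D\bar\gamma_\infty)\log T$ & One gradient\\
This work, deterministic & $\bar\gamma_p^2\log T/\mu$ for $p>3+\sqrt5$ & One gradient\\
This work, randomized & $\bar\gamma_p^2\log T/\mu$ for $p>4$, with probability $1-1/T$ & One gradient; known $T$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Unknown curvature and unknown gradient scale}
Adaptive online gradient descent \citep{BHR07} is told the curvature of each
loss after the round. MetaGrad \citep{MetaGrad} and Maler \citep{Maler} need
only gradients, and Mhammedi et al.~\citep{MKE19} remove the gradient bound from
MetaGrad. Asgari~\citep{Asgari26} replaces the grid of learning rates by one
quadratic problem over a cone, coupled to a wealth process.
Yang et al.~\citep{Yang26} use a related lifting to treat convex, exp-concave,
and strongly convex losses with a single learner. To our knowledge, the
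gradient-only bounds in this literature all depend on the largest gradient norm.

\subsection{Impossibility results for adaptation}
On unbounded domains, adapting to both the comparator norm and the gradient
scale has an unavoidable cost \citep{CB17,MK20}. Carmon and
Hinder~\citep{CH24} quantify a price of adaptivity in stochastic convex
optimization. Our lower bounds share the basic device of these works: the
learner is led away from a safe point and then receives a large gradient. In
our setting the domain is compact and known, and the second unknown is the
curvature. The randomized lower bound also hides a direction in high dimension,
as is standard in oracle complexity \citep{NY83}.

\subsection{Outliers and heavy tails}
Van Erven et al.~\citep{ESKK21} allow outliers and measure regret only on the
remaining rounds. We count every round. Moulin et al.~\citep{MEH25} observe,
for prediction with expert advice, that additive range terms can dominate a
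regret bound under heavy tails. Liu~\citep{Liu25} analyzes classical algorithms
under heavy-tailed gradient noise, with $\mu$ known in the strongly convex
case. Those two papers assume moment bounds on a distribution. Our means are
computed along the loss sequence itself.

\subsection{Betting and artificial constraints}
The algorithm builds on coin betting \citep{OP16}. From Cutkosky and
Orabona~\citep{CO18} we take three ideas: learning the betting fraction online,
handling constraints through a modified gradient, and betting around an average
of past predictions. Cutkosky~\citep{Cutkosky19} confines predictions to a
growing ball to limit the damage from unexpectedly large gradients. Bounding
the wealth from above in order to use a log-wealth inequality is a step in
\citep{Asgari26}. What we add is a radius driven by the learner's own
accumulated squared displacement, together with the optimal rate at which it
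may grow.

\section{Problem formulation}\label{sec:problem}
Let $\X\subset\mathbb R^d$ be compact and convex with Euclidean diameter $D>0$,
and fix $x^+,x^-\in\X$ at distance $D$. A sequence of losses
$\ell_1,\dots,\ell_T$, with subgradient selections $\nabla\ell_t$, is fixed in
advance. It is $\mu$-strongly convex if
\[
\ell_t(u)\ge\ell_t(x)+\langle\nabla\ell_t(x),u-x\rangle+\frac\mu2\|u-x\|^2
\qquad(x,u\in\X,\ t\le T).
\]
In round $t$ the learner chooses $x_t\in\X$ and receives only
$g_t=\nabla\ell_t(x_t)$. Write $\gamma_t=\|g_t\|$ for the observed norm and
$G_t=\sup_{x\in\X}\|\nabla\ell_t(x)\|$ for the Lipschitz constant, assumed
finite. Define
\[
R_T(u)=\sum_{t\le T}[\ell_t(x_t)-\ell_t(u)],\quad
L_T(u)=\sum_{t\le T}\langle g_t,x_t-u\rangle,\quad
V_T(u)=\sum_{t\le T}\|x_t-u\|^2,
\]
so that
\begin{equation}\label{eq:sc}
R_T(u)\le L_T(u)-\frac\mu2V_T(u).
\end{equation}
The letters $c,C$ denote positive absolute constants, $\widetilde\Theta$ hides
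powers of $\log T$, and $\Pi$ denotes Euclidean projection.

A \emph{mean} is a sequence $m=(m_t)_{t\ge1}$ with the following properties.
\begin{enumerate}[label=(M\arabic*),itemsep=0.1em]
\item $m_t$ is a norm on $\mathbb R^t$, invariant under permutations and sign
changes of the coordinates.
\item $\|z\|_2/\sqrt t\le m_t(z)\le\|z\|_\infty$.
\item $\sqrt{t/(t+1)}\,m_t(z)\le m_{t+1}(z,0)\le m_t(z)$.
\end{enumerate}
Condition (M3) says that appending a zero cannot increase the mean, and cannot
decrease it by a larger factor than it decreases the root mean square. Our two
examples are
\begin{equation}\label{eq:examples}
m_t(z)=t^{-1/p}\|z\|_p\quad(2\le p\le\infty),\qquad
m_t(z)=\max\left\{\frac{\|z\|_2}{\sqrt t},\frac{\|z\|_\infty}{t^{a/2}}\right\}
\quad(0\le a\le1).
\end{equation}
Put
\[
\M_T(z)=\max_{t\le T}m_t(z_1,\dots,z_t),\qquad
N_t=\M_t(\gamma),\qquad
\nu_n(k)=m_n(\underbrace{1,\dots,1}_{k},0,\dots,0).
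\]
By (M1), $m_t$ is nondecreasing in the absolute value of each coordinate. Hence
$N_T\le\M_T(G)$.

The \emph{deterministic price} $\Kd$ of $m$ is the infimum of all $K$ with the
following property. On every domain, in every dimension, some deterministic
learner satisfies
\begin{equation}\label{eq:price}
R_T(u)\le K\,\frac{\M_T(G)^2}{\mu}
\end{equation}
for all $\mu>0$, all $\mu$-strongly convex sequences, and all $u\in\X$. The
learner may depend on $\X$, $m$, and $T$. The \emph{randomized price} $\Kr$ is
defined in the same way with $\E R_T(u)$ on the left.

We record the facts about means that the proofs use. The axioms give
$\sqrt{k/n}\le\nu_n(k)\le\min\{1,k\nu_n(1)\}$. For nonnegative
$z\in\mathbb R^n$ and an index set $I$ with $|I|\le k\le n$,
\begin{equation}\label{eq:major}
\frac{\nu_n(k)}k\sum_{i\in I}z_i\le m_n(z)\le
\nu_n(k)\max\left\{\|z\|_\infty,\frac{\|z\|_1}k\right\}.
\end{equation}
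For the left inequality, enlarge $I$ to size $k$, set the other coordinates to
zero, and average over permutations of $I$. For the right inequality, note that
the vertices of $\{z\in[0,1]^n:\|z\|_1\le k\}$ are indicator vectors with at
most $k$ ones. If $n\le t\le2n$, then (M3) gives
$\nu_t(k)\ge\nu_n(k)/\sqrt2$. For such $t$, and $I\subseteq\{1,\dots,t\}$ with
$|I|\le k\le n$, we therefore have
\begin{equation}\label{eq:top}
\sum_{s\in I}\gamma_s\le\frac{\sqrt2\,kN_t}{\nu_n(k)},\qquad
\sum_{s\le t}\gamma_s^2\le tN_t^2.
\end{equation}
The second inequality is (M2) and holds for every $t$.

\section{Betting with a reaction time}\label{sec:algorithm}
For integers $1\le k\le n$, define
\[
\lag_n(k)=\frac{k^2}{n\,\nu_n(k)^2},\qquad
\risk_n(k)=\frac1{k\,\nu_n(1)^2}.
\]
The first quantity will be the cost of ignoring a drift for $k$ rounds. The
second will be the cost of one large gradient after a move that took $k$
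rounds. Set
\begin{equation}\label{eq:PQ}
\boxed{P_n=\min_{1\le k\le n}\max\{\lag_n(k),\risk_n(k)\},\qquad
Q_n=\bigl(n\,\nu_n(1)^4\bigr)^{-1/3}.}
\end{equation}

The algorithm uses an opening length $n_0\ge2$, which is a power of two. For
each $n=2^j\ge n_0$ it also uses an integer \emph{reaction time}
$\tau_n\in[1,n]$ and a \emph{headroom} $\lambda_n\ge\sqrt2/\nu_n(1)$. There are
two tunings.
\begin{itemize}[leftmargin=*]
\item \emph{Deterministic.} Take $n_0=2$, let $\tau_n$ attain the minimum in
\eqref{eq:PQ}, and put $\lambda_n=\sqrt2/\nu_n(1)$.
\item \emph{Randomized.} Let $n_0$ be the least power of two that is at least
$2+\log_2T$. Take $\tau_n=1$ and $\lambda_n=\sqrt{2n_0nQ_n}$. This headroom is
admissible because $nQ_n\nu_n(1)^2=(n\nu_n(1))^{2/3}\ge1$.
\end{itemize}

The learner plays $x_1=x^+$ and $x_2=x^-$. In rounds $3,\dots,n_0$, if there
are any, it plays independent uniform choices from $\{x^+,x^-\}$. The later
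rounds are partitioned in two ways.

A \emph{block} is an interval $(n,2n]$ with $n=2^j\ge n_0$. Its anchor is
$\bar x_n=\frac2n\sum_{n/2<t\le n}x_t$.

The first \emph{epoch} starts in round $n_0+1$. An epoch starting in round $s$
has scale $A=2N_{s-1}$ and initial wealth $W=AD$. It ends with the first round
$t$ in which $N_t>A$, and the next epoch starts in round $t+1$. We call round
$t$ an \emph{alarm} and the other rounds of the epoch \emph{regular}. In an
epoch with $A=0$, the learner simply plays the anchor.

A \emph{segment} is a nonempty intersection of a block and an epoch. At its
start, set
\[
\beta=0,\qquad Z=16nA^2,\qquad r^2=D^2/n.
\]
Wealth carries over between segments of the same epoch. In each round:
\begin{enumerate}
\item Form the bet $y_t=W\beta$ and its feasible version
$w_t=\Pi_\X(\bar x_n+y_t)-\bar x_n$. Play
\[
\boxed{x_t=\bar x_n+s_tw_t,\qquad s_t=\min\{1,r/\|w_t\|\},}
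\]
with $s_t=1$ when $w_t=0$.
\item Observe $g_t$. If $N_t>A$, end the epoch.
\item Otherwise let $\omega_t$ be the unit vector in the direction $y_t-w_t$,
or zero if $y_t=w_t$. Put $h_t=s_t(g_t+\gamma_t\omega_t)$ and update, from top
to bottom,
\begin{equation}\label{eq:update}
\boxed{\begin{aligned}
W&\leftarrow W(1-\langle h_t,\beta\rangle),\\
Z&\leftarrow Z+2\|h_t\|^2,\\
\beta&\leftarrow\Pi_{\mathcal B}\bigl(\beta-(h_t+2\|h_t\|^2\beta)/Z\bigr),\\
r^2&\leftarrow r^2+\|x_t-\bar x_n\|^2/\tau_n,
\end{aligned}}
\end{equation}
where $\mathcal B$ is the centered ball of radius $1/(4A\lambda_n)$.
\end{enumerate}

The prediction is a convex combination of two points of $\X$, so it is
feasible. The cap $r$ slows departures from the anchor and places no limit on
returns to it. For the means in \eqref{eq:examples}, $N_t$ can be maintained
with a constant number of scalars. The state then has size $O(d)$, and each
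round needs one projection onto $\X$. The deterministic tuning does not use $T$.

\section{Regret guarantees}\label{sec:guarantees}
Write $P_T^*=\max_{n\le T}P_n$ and $Q_T^*=\max_{n\le T}Q_n$.

\begin{theorem}[The price of a mean]\label{thm:main}
For every mean satisfying \textup{(M1)--(M3)} and every $T\ge2$,
\[
\boxed{\begin{aligned}
c(\log T+P_T^*)&\le\Kd\le C(\log T+P_T^*\log^3T),\\
c(\log T+Q_T^*)&\le\Kr\le C(\log T+Q_T^*\log^4T).
\end{aligned}}
\]
\end{theorem}

The upper bounds follow from a sharper statement, which uses the observed norms
in place of the Lipschitz constants. Sums over $j$ range over $1\le j<\log_2T$.

\begin{theorem}[Guarantees of the algorithm]\label{thm:upper}
Fix a mean satisfying \textup{(M1)--(M3)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\Lambda_T=\log(eT)+\sum_jj^2P_{2^j}$. With the deterministic tuning,
for every gradient sequence, every $T\ge1$, and every $u\in\X$,
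\begin{equation}\label{eq:linear}
\boxed{L_T(u)\le CN_T\sqrt{\Lambda_TV_T(u)}.}
\end{equation}
Consequently, $R_T(u)\le C\Lambda_TN_T^2/\mu$ on $\mu$-strongly convex losses,
and $R_T(u)\le CDN_T\sqrt{\Lambda_TT}$ on convex losses.
\item With the randomized tuning for horizon $T$, on any fixed $\mu$-strongly
convex sequence, with probability at least $1-1/T$,
\[
R_T(u)\le\frac{CN_T^2\log(eT)}\mu\Bigl(1+\sum_jj^2Q_{2^j}\Bigr)
\qquad\text{for all }u\in\X.
\]
\end{enumerate}
\end{theorem}

\subsection{Power means}
\begin{corollary}[Moment thresholds]\label{cor:power}
For the $p$-th power mean, with constants depending on $p$,
\[
\Kd=\begin{cases}
\widetilde\Theta\Bigl(T^{\frac{6p-4-p^2}{p(3p-2)}}\Bigr),&2\le p\le3+\sqrt5,\\[1mm]
\Theta(\log T),&p>3+\sqrt5,
\end{cases}
\qquad
\Kr=\begin{cases}
\widetilde\Theta\Bigl(T^{\frac{4-p}{3p}}\Bigr),&2\le p\le4,\\[1mm]
\Theta(\log T),&p>4.
\end{cases}
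\]
\end{corollary}
\begin{proof}
Here $\lag_n(k)=k^{2-2/p}n^{2/p-1}$ and $\risk_n(k)=n^{2/p}/k$. They cross at
$k=n^{1/(3-2/p)}$. Thus $P_n$ is within a factor of four of
$n^{2/p-1/(3-2/p)}$, and $Q_n=n^{(4/p-1)/3}$. When the exponent is nonnegative,
apply Theorem~\ref{thm:main}. When it is negative, the series in
Theorem~\ref{thm:upper} converges, and \eqref{eq:conversion} below gives the
upper bound $O(\log T)$.
\end{proof}

The sum $\sum_tG_t^2/t$ lies between $\M_T(G)^2$ and $\log(eT)\M_T(G)^2$ when
$p=2$. The optimal factors relative to \eqref{eq:tuned} are therefore
$\widetilde\Theta(T^{1/2})$ and $\widetilde\Theta(T^{1/3})$.

At $p=\infty$, Theorem~\ref{thm:upper}(a) gives
$R_T(u)\le C\max_t\gamma_t^2\log(eT)/\mu$ for every value of
$\mu D/\max_t\gamma_t$, without a grid. This is the uniformity left open in
\citep{Asgari26}, although our convex bound is weaker than the one proved there.

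\subsection{The cost of a scale jump}
The second family in \eqref{eq:examples} keeps the mean square and adds a
charge for individual gradients that decreases with time.

\begin{corollary}\label{cor:jump}
For each $a\in[0,1/3)$, a deterministic learner guarantees, on all
$\mu$-strongly convex sequences and for all $\mu>0$,
\[
R_T(u)\le\frac{C_a\log(eT)}\mu\,
\max_{t\le T}\left\{\frac1t\sum_{s\le t}\gamma_s^2+\frac{\gamma_t^2}{t^a}\right\}.
\]
For $a\in(1/3,1]$, no deterministic learner does so, even with any power of
$\log T$ in front. For randomized learners and the price \eqref{eq:price}, the
threshold is $a=1/2$.
\end{corollary}
\begin{proof}
We have $\lag_n(k)=\min\{k,k^2n^{a-1}\}$ and $\risk_n(k)=n^a/k$. Hence $P_n$ is
of order $\min\{n^{a/2},n^{a-1/3}\}$, and $Q_n=n^{(2a-1)/3}$. Apply
Theorems~\ref{thm:main} and~\ref{thm:upper}.
\end{proof}

\section{Proof of the upper bounds}\label{sec:proof}
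Fix $T$ and $u$, write $V=V_T(u)$, and cut all epochs and segments at $T$. By
Cauchy--Schwarz and (M2), the opening rounds contribute at most
$N_T\sqrt{n_0V}$ to $L_T(u)$. Together with \eqref{eq:sc}, this proves
Theorem~\ref{thm:upper} when $T\le n_0$. Assume from now on that $T>n_0$. The
first two predictions and Jensen's inequality give
\begin{equation}\label{eq:anchor}
D^2\le2V,\qquad\sum_{\text{blocks}}n\|\bar x_n-u\|^2\le2V.
\end{equation}
The next three subsections consider one epoch with $A>0$.

\subsection{The wealth inequality}
On a regular round, \eqref{eq:top} gives
$\gamma_t\le\sqrt2A/\nu_n(1)\le A\lambda_n$. Since $\|h_t\|\le2\gamma_t$, we have
$\|h_t\|\|\beta\|\le1/2$ for every $\beta\in\mathcal B$. In particular, wealth
stays positive.

For $v\in\X-\bar x_n$, the optimality condition for the projection gives
$\langle\omega_t,y_t-v\rangle\ge\|y_t-w_t\|$. It follows that
\begin{equation}\label{eq:reduction}
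s_t\langle g_t,w_t-v\rangle\le\langle h_t,y_t-v\rangle.
\end{equation}
The quantity $\langle h_t,y_t\rangle$ is exactly the decrease of wealth in round
$t$. Taking $v=0$ shows that wealth increases by at most $D\gamma_t$. On a
regular round, $\sum_{s\le t}\gamma_s\le tA$, so after that round
\begin{equation}\label{eq:cap}
W\le AD(1+t).
\end{equation}
Now take $v=u-\bar x_n$. Then $x_t-u=s_t(w_t-v)-(1-s_t)v$, and
\eqref{eq:reduction} yields
\begin{equation}\label{eq:round}
\langle g_t,x_t-u\rangle\le\langle h_t,y_t\rangle-\langle h_t,u-\bar x_n\rangle
+\mathbf 1\{s_t<1\}\,\gamma_t\|u-\bar x_n\|.
\end{equation}
The first term telescopes over the epoch. We bound the other two segment by
segment.

\subsection{The drift in one segment}
Consider the epoch's segment in block $n=2^j$. All sums here are over its
regular rounds. Let $\theta_j=-\sum_th_t$ and
\[
\xi_j=1+\log\frac{\text{wealth at the end of the segment}}
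{\text{wealth at the start of the segment}}.
\]
Let $\beta_t$ be the fraction used in round $t$, and put
$q_t(\beta)=\langle h_t,\beta\rangle+\|h_t\|^2\|\beta\|^2$. The inequality
$\log(1-z)\ge-z-z^2$ for $|z|\le1/2$ gives $\xi_j\ge1-\sum_tq_t(\beta_t)$.

The update of $\beta$ is a projected gradient step on $q_t$. This function is
$2\|h_t\|^2$-strongly convex, and its gradient has norm at most $2\|h_t\|$ on
$\mathcal B$. Writing $Z_{t-1}$ and $Z_t$ for $Z$ before and after its update,
we obtain, for every $\beta\in\mathcal B$,
\[
q_t(\beta_t)-q_t(\beta)\le\frac{Z_{t-1}}2\|\beta_t-\beta\|^2
-\frac{Z_t}2\|\beta_{t+1}-\beta\|^2+\frac{2\|h_t\|^2}{Z_t}.
\]
By \eqref{eq:top}, $\sum_t\|h_t\|^2\le8nA^2$. Since $Z$ starts at $16nA^2$, the
last terms sum to at most one. Summing over the segment gives
\[
\xi_j\ge\langle\theta_j,\beta\rangle-16nA^2\|\beta\|^2\qquad(\beta\in\mathcal B).
\]
Thus $\xi_j\ge0$, and $\|\theta_j\|\le\xi_j/\rho+16nA^2\rho$ whenever
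$0<\rho\le1/(4A\lambda_n)$. Taking the infimum over $\rho$,
\begin{equation}\label{eq:drift}
\|\theta_j\|\le8A\sqrt{n\xi_j}+4A\lambda_n\xi_j.
\end{equation}

The logarithms telescope across the segments of the epoch. At most $j$ of
these segments lie in blocks up to $n=2^j$, so \eqref{eq:cap} implies
\begin{equation}\label{eq:xi}
\sum_{i\le j}\xi_i\le j+\log(1+2^{j+1})\le3j.
\end{equation}
This is why the leading term has one logarithm in total, rather than one per
block.

\subsection{The cost of reacting slowly}
If $s_t<1$, then $r<\|w_t\|\le D$ and $\|x_t-\bar x_n\|=r$. A regular round of
this kind multiplies $r^2$ by $1+1/\tau_n$, so $\tau_n$ such rounds at least
double it. Since $r^2$ starts at $D^2/2^j$, a segment has at most $j\tau_n$ of
them. Split them into $j$ groups of size at most $\tau_n$ and apply
\eqref{eq:top}:
\begin{equation}\label{eq:lag}
\sum_{t\text{ regular}:\ s_t<1}\gamma_t
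\le\frac{\sqrt2\,j\tau_nA}{\nu_n(\tau_n)}=jA\sqrt{2n\lag_n(\tau_n)}.
\end{equation}

Let $W^{\mathrm{fin}}$ be the final wealth of the epoch, and define, with
$n=2^j$,
\[
\Xi=\log(eT)+\sum_{\text{blocks}}j^2\left(\frac{\lambda_n^2}n+\lag_n(\tau_n)\right).
\]
Sum \eqref{eq:round} over the epoch and insert
\eqref{eq:drift}--\eqref{eq:lag}:
\begin{align}
\sum_{t\text{ regular}}\langle g_t,x_t-u\rangle
&\le AD-W^{\mathrm{fin}}+A\sum_j\left(8\sqrt{\xi_j}+\frac{12j\lambda_n}{\sqrt n}
+j\sqrt{2\lag_n(\tau_n)}\right)\sqrt n\,\|u-\bar x_n\|\notag\\
&\le CA\sqrt{\Xi V}-W^{\mathrm{fin}}.\label{eq:epoch}
\end{align}
The second line uses Cauchy--Schwarz, \eqref{eq:anchor}, and \eqref{eq:xi}.
Inequality \eqref{eq:epoch} also holds when $A=0$, since both sides then vanish.

\subsection{Alarms under the deterministic tuning}
The scale at least doubles from one epoch to the next and never exceeds $2N_T$.
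The value of $N_t$ at least doubles from one alarm to the next. Hence
\begin{equation}\label{eq:geometric}
\sum_{\text{epochs}}A\le4N_T,\qquad
\sum_{\text{alarms}}N_t\le2N_T,\qquad
\sum_{\text{alarms}}N_t^2\le2N_T^2.
\end{equation}

Let $t$ be an alarm in block $n$. By \eqref{eq:anchor}, the sum of
$\|x_s-\bar x_n\|^2$ over its segment is at most
$2V+2n\|\bar x_n-u\|^2\le6V$. Using $\tau_n\le n$, we get $r^2\le8V/\tau_n$ and
\[
\|x_t-u\|\le r+\|\bar x_n-u\|\le3\sqrt{2V/\tau_n}.
\]
Since $\gamma_t\le\sqrt2N_t/\nu_n(1)$ by \eqref{eq:top},
\begin{equation}\label{eq:alarm}
\langle g_t,x_t-u\rangle\le6N_t\sqrt{\risk_n(\tau_n)\,V}.
\end{equation}

With the deterministic tuning, $\lag_n(\tau_n)$ and $\risk_n(\tau_n)$ are at
most $P_n$. Moreover $\lambda_n^2/n=2\lag_n(1)\le2\lag_n(\tau_n)$, because
$\nu_n(k)\le k\nu_n(1)$. Thus $\Xi\le3\Lambda_T$. Add the opening rounds,
\eqref{eq:epoch} over all epochs, and \eqref{eq:alarm} over all alarms. By
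\eqref{eq:geometric}, the result is \eqref{eq:linear}. Substituting it into
\eqref{eq:sc} and maximizing over $V\ge0$ gives the strongly convex bound. The
convex bound follows from $V\le TD^2$. This proves Theorem~\ref{thm:upper}(a).

\subsection{Alarms under the randomized tuning}
Strong convexity implies $\|\nabla\ell_t(x^+)-\nabla\ell_t(x^-)\|\ge\mu D$. Each
random opening round therefore has $\gamma_t\ge\mu D/2$ with probability at
least $1/2$, independently of the others. With probability at least
$1-2^{-(n_0-2)}\ge1-1/T$, this happens at least once. We work on that event. By
(M2), every epoch then has
\[
A\ge2N_{n_0}\ge\mu D/\sqrt{n_0}.
\]

Let $t$ be an alarm in block $n$, and suppose first that
$\gamma_t\le A\lambda_n$. Projections are nonexpansive, so
$\|x_t-\bar x_n\|\le\|y_t\|\le W^{\mathrm{fin}}/(4A\lambda_n)$. Together with
$\gamma_t\le\sqrt{2n}\,N_t$ and \eqref{eq:anchor}, this gives
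\[
\langle g_t,x_t-u\rangle\le W^{\mathrm{fin}}+2N_t\sqrt V.
\]
The wealth term cancels against the one in \eqref{eq:epoch}. Suppose instead
that $\gamma_t>A\lambda_n$. Since $\sqrt{nQ_n}\,\nu_n(1)^2=1/Q_n$,
\[
\langle g_t,x_t-u\rangle\le D\gamma_t\le\frac{D\gamma_t^2}{A\lambda_n}
\le\frac{2\sqrt{n_0}\,N_t^2}{\mu\lambda_n\nu_n(1)^2}
=\frac{\sqrt2\,Q_nN_t^2}\mu.
\]
For this tuning, $\lambda_n^2/n=2n_0Q_n$, $\lag_n(1)\le Q_n$, and
$n_0\le C\log(eT)$. Summing with \eqref{eq:geometric} gives
\[
L_T(u)\le CN_T\sqrt{\log(eT)\Bigl(1+\sum_jj^2Q_{2^j}\Bigr)V}
+\frac{CN_T^2}\mu\max_jQ_{2^j}.
\]
Together with \eqref{eq:sc}, this proves Theorem~\ref{thm:upper}(b).

\subsection{From regret to price}
Completing the square in each round of \eqref{eq:sc} shows that every learner
has $R_T(u)\le\sum_t\gamma_t^2/(2\mu)\le T\M_T(G)^2/(2\mu)$. The failure event in
part (b) therefore adds at most $\M_T(G)^2/(2\mu)$ to the expected regret. As
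$N_T\le\M_T(G)$,
\begin{equation}\label{eq:conversion}
\Kd\le C\Lambda_T,\qquad
\Kr\le C\log(eT)\Bigl(1+\sum_jj^2Q_{2^j}\Bigr).
\end{equation}
The upper bounds of Theorem~\ref{thm:main} follow.

The same proof shows that a known scale removes the polynomial price. If a
number $A\ge N_T$ is supplied, run a single epoch at that scale with $n_0=2$,
$\tau_n=1$, and $\lambda_n=\sqrt2/\nu_n(1)$. No alarm occurs. Since
$\lag_n(1)\le1$, inequality \eqref{eq:epoch} gives
$R_T(u)\le CA^2\log^3(eT)/\mu$ for every mean, including the root mean square.

\section{Matching lower bounds}\label{sec:lower}
We use one published result. Every randomized learner has expected regret
$\Omega(\log T)$ on some sequence of quadratic losses on an interval, with
constant curvature and gradients bounded by a constant \citep{HK14}; see also
\citep{ABRT08}. In addition, one of the two constant sequences
$\ell_t(x)=\frac12(x\pm1)^2$ on $[-1,1]$ forces expected regret at least $1/2$,
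which covers small $T$. Hence $\Kd\ge\Kr\ge c\log(eT)$.

To finish the proof of Theorem~\ref{thm:main}, it remains to show
$\Kd\ge cP_n$ when $P_n\ge4$, and $\Kr\ge cQ_n$ when $Q_n\ge4$, for each
$n\le T$.

\subsection{Deterministic learners}
\begin{theorem}\label{thm:det}
Let $\X=[-1,1]$, $n\le T$, and $P_n\ge4$. A deterministic learner satisfying
\eqref{eq:price} at horizon $T$ has $K>P_n/400$.
\end{theorem}

\begin{proof}
Feed the learner any numbers $g_1,\dots,g_t$ with $t\le T$, and let
$x_1,\dots,x_t$ be its predictions. For any $\mu>0$ and $u\in\X$, this history
is produced by the losses
\[
\ell_s(x)=g_s(x-x_s)+\frac\mu2(x-x_s)^2\quad(s\le t),\qquad
\ell_s(x)=\frac\mu2(x-u)^2\quad(s>t).
\]
They have $R_T(u)\ge L_t(u)-\frac\mu2V_t(u)$. By (M2) and (M3), they also have
$\M_T(G)\le N_t+2\mu$. Thus \eqref{eq:price} implies
$L_t(u)\le\frac\mu2(V_t(u)+16K)+2KN_t^2/\mu$. The infimum over $\mu$ gives
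\begin{equation}\label{eq:necessary}
L_t(u)\le2N_t\sqrt{K(V_t(u)+16K)}
\qquad\text{for every history and every }u.
\end{equation}

Let $k$ be the least integer with $\lag_n(k)\ge P_n$. It exists because
$\lag_n(n)=n\ge\risk_n(n)$, and $k\ge2$ because $\lag_n(1)\le1$. By the
definition of $P_n$, we have $\risk_n(k-1)\ge P_n$, and so
$\risk_n(k)\ge P_n/2\ge2$. Since $\risk_n(k)\le n/k$, it follows that
$k\le n/2$. Suppose that $K\le P_n/400$. Then
\[
K\le\frac{\lag_n(k)}{200},\qquad K\le\frac{\risk_n(k)}{200},\qquad16K\le k,
\]
where the last inequality uses $\lag_n(k)\le k$. We construct a history that
violates \eqref{eq:necessary}.

\emph{Stage 1: the learner must stay near zero.}
For $t\le n-k$, send $g_t=0$ if $V_{t-1}(0)<k$, and $g_t=x_t$ otherwise. Put
$U=V_{n-k}(0)$, and suppose that $U>4k$. The rounds of the first kind account
for less than $k+1$ of $U$, so $L_{n-k}(0)>U/2$. All nonzero gradients come
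after round $k$. For $k<s\le n-k$, condition (M3), inequality \eqref{eq:major},
and the bound $\sum_{i\le s}|g_i|\le\sqrt{sU}$ give
\[
m_s(g_1,\dots,g_s)\le\sqrt{\frac ns}\,\nu_n(k)
\max\left\{1,\frac{\sqrt{sU}}k\right\}=\sqrt{\frac U{\lag_n(k)}}.
\]
Then \eqref{eq:necessary} yields
$L_{n-k}(0)\le2U\sqrt{2K/\lag_n(k)}\le U/5$, a contradiction. Hence $U\le4k$.

\emph{Stage 2: the learner must follow a drift.}
Send $g_t=-H$ in rounds $n-k<t\le n$, where $H>0$. These rounds come after
$n/2$, so (M3) gives $N_n\le1+\sqrt2H\nu_n(k)$. If $x_t\le1/2$ in all of them,
then $L_n(1)\ge Hk/2-2n$. As $V_n(1)+16K\le5n$, inequality
\eqref{eq:necessary} would give
\[
\frac{Hk}2-2n\le2\sqrt{5Kn}+2Hk\sqrt{\frac{10K}{\lag_n(k)}}
\le2\sqrt{5Kn}+0.45\,Hk.
\]
This fails for large $H$. Fix such an $H$ and a round $t$ of this stage with
$x_t>1/2$.

\emph{Stage 3: one large gradient.}
Keep the history before round $t$ and replace $g_t$ by $H'>0$. We have
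$V_t(0)+16K\le6k$. As $H'\to\infty$, the ratio $L_t(0)/H'$ tends to $x_t$, and
$N_t/H'$ tends to $\nu_t(1)\le\sqrt2\,\nu_n(1)$. Therefore
\eqref{eq:necessary} implies
\[
\frac12<x_t\le2\sqrt{\frac{12K}{\risk_n(k)}}\le2\sqrt{0.06}<\frac12,
\]
which is the desired contradiction.
\end{proof}

\subsection{Randomized learners}
The preceding losses are centered at the learner's predictions, which is
possible only because those predictions can be computed in advance. The next
construction uses smooth losses chosen from a fixed family, and it allows
richer feedback.

\begin{theorem}\label{thm:rand}
Let $\X$ be the unit ball of $\mathbb R^d$, with $d\ge2\cdot10^4\,qT^2$. After
choosing $x_t$, the learner may query the value and gradient of the current
loss at $q\ge1$ points of $\X$, including $x_t$. Let $n\le T$ and $Q_n\ge4$. A
randomized learner satisfying \eqref{eq:price} in expectation has
$K>Q_n/25000$.
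\end{theorem}

\begin{proof}
Write $\nu=\nu_n(1)$ and put $k=\lceil(n/\nu^2)^{1/3}\rceil$. Then
$k^2/n\ge Q_n$ and $1/(k\nu^2)\ge Q_n/2\ge2$. Since $\nu^2\ge1/n$, we have
$k\le n/2$. Suppose that $K\le\varepsilon Q_n$ with $\varepsilon=1/25000$. Let
$\delta=k/(100n)$, and let $v$ be a uniformly random standard basis vector.

\emph{A sequence with one flat direction.}
Use the losses
\[
\ell_t(x)=\begin{cases}
\frac12\|x\|^2-\frac{1-\delta}2(\langle x,v\rangle-\delta)_+^2,&t\le n-k,\\[1mm]
\frac12\|x-v\|^2,&t>n-k.
\end{cases}
\]
They are nonnegative and $\delta$-strongly convex, and $G_t\le2$. For
$t\le n-k$, we have $\ell_t(v)=\frac12(1-(1-\delta)^3)\le\frac32\delta$. Apply
the guarantee with comparator $v$ and average over $v$:
\[
\frac12\sum_{n-k<t\le n}\E\|x_t-v\|^2\le\frac32n\delta+\frac{4K}\delta
\le(0.015+400\varepsilon)k\le\frac k{32}.
\]
Hence some fixed round $t^*\in(n-k,n]$ has $\E\|x_{t^*}-v\|^2\le1/16$. In
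particular, $\E\langle x_{t^*},v\rangle\ge3/4$.

\emph{A sequence with one large gradient.}
Now use
\[
\ell'_t(x)=\begin{cases}
\frac12\|x-v\|^2,&n-k<t<t^*,\\[1mm]
\frac12\|x\|^2+2k\langle x,v\rangle,&t=t^*,\\[1mm]
\frac12\|x\|^2,&\text{otherwise}.
\end{cases}
\]
Run the learner on both sequences with the same internal randomness. On the
second sequence, its queries in the first $n-k$ rounds are independent of $v$.
Each query has at most $\delta^{-2}$ coordinates that are at least $\delta$. The
probability that one of these queries has $\langle x,v\rangle\ge\delta$ is thus
at most $qn/(d\delta^2)$. This is at most $1/8$, because $k^2\ge4n$. Outside
this event, the two runs receive identical feedback before round $t^*$. So on
the second sequence,
\[
\E\langle x_{t^*},v\rangle\ge\frac34-\frac28=\frac12.
\]

Against the comparator $0$, round $t^*$ contributes at least $k$ in expectation.
Each round with $n-k<t<t^*$ contributes at least $-1/2$, and the other rounds
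contribute nonnegative amounts. Thus $\E R_T(0)\ge k/2$. On the other hand,
these losses are $1$-strongly convex, and (M2)--(M3) give
$\M_T(G)\le2+2\sqrt2\,k\nu$. Using $Q_n\le k$ and $Q_nk\nu^2\le2$, the guarantee
implies
\[
\E R_T(0)\le8K+16Kk^2\nu^2\le40\varepsilon k<k/2.
\]
This is a contradiction.
\end{proof}

Theorems~\ref{thm:det} and~\ref{thm:rand} complete the proof of
Theorem~\ref{thm:main}.

\subsection{Learners with an AdaGrad-type guarantee}
A convex bound proportional to $(\sum_tg_t^2)^{1/2}$ forces a constant reaction
time. Such a learner must therefore pay for a large gradient in full.

\begin{proposition}\label{prop:adagrad}
Let $\kappa\ge1$. Suppose that a deterministic learner on $[-1,1]$ satisfies
$L_t(u)\le\kappa(\sum_{s\le t}g_s^2)^{1/2}$ for all gradient sequences, all
$t\ge2$, and all $u$. For every $T\ge12\kappa^2$ and $H>0$, there is a
$1$-strongly convex sequence on which
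\[
R_T(0)\ge H/2-4\kappa^2,
\]
and for which $G_t\le3$ except in one round after $T/2$, where $G_t\le H+1$.
\end{proposition}

\begin{proof}
Let $k=\lceil5\kappa^2\rceil\le6\kappa^2\le T/2$. Use the loss $x^2/2$ for $T-k$
rounds. Then $S=\sum_{t\le T-k}g_t^2$ equals $L_{T-k}(0)$, so $S\le\kappa^2$.
Also $L_{T-k}(1)+L_{T-k}(-1)=2S\ge0$. After reflecting the interval if
necessary, assume that $L_{T-k}(1)\ge0$.

Next use the loss $-(x-x_t)+\frac12(x-x_t)^2$ for as long as $x_t\le1/2$. This
cannot continue for $k$ rounds, since $k/2>\kappa\sqrt{\kappa^2+k}$. Each such
round contributes $-x_t-x_t^2/2\ge-5/8$ to $R_T(0)$. In the first round with
$x_t>1/2$, use $x^2/2+Hx$, and afterwards use $x^2/2$. The regret is at least
$H/2-5k/8\ge H/2-4\kappa^2$.
\end{proof}

The hypothesis holds with $\kappa=2(2+\sqrt2)$ for the quadratic leader
\citep[Theorem~1]{Asgari26}, and with $\kappa=22$ for the parameter-free learner
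of \citep[Theorem~3]{Yang26}. Taking $H=T^{1/p}$ keeps every prefix $p$-th power
mean below $5$. For each finite $p>3+\sqrt5$, those algorithms therefore have
worst-case regret $\Omega(T^{1/p})$ on a class where ours has $O(\log T)$.

\section{Discussion and limitations}\label{sec:discussion}
Not knowing the curvature and not knowing the gradient scale each cost at most
logarithmic factors on their own. Together they change which statistics of the
gradients can appear in a regret bound. The largest gradient is not the best
available statistic, and the mean square is out of reach. Follow the leader
attains the mean square without either piece of information, so the obstruction
comes from limited access to past losses.

The results have several limits. In the polynomial regime and at the thresholds
themselves, our bounds differ by powers of $\log T$. The mean must be chosen
before the run, and the algorithm uses two points that realize the diameter.
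The randomized lower bound needs dimension polynomial in $T$, and we do not know
the randomized price in fixed dimension.

Above the deterministic threshold, our convex bound is $O(DN_T\sqrt{T\log T})$.
Proposition~\ref{prop:adagrad} shows that, for finite $p$, a deterministic
learner cannot combine our strongly convex bound with the anytime AdaGrad bound.
It does not exclude a convex bound of order $DN_T\sqrt T$, which remains open.
We also do not know the corresponding prices for exp-concave losses.

\end{document}
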